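\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wm}{{\widehat m}}
\newcommand{\wt}{\widehat\theta}
\newcommand{\wg}{\widehat\gamma_n}
\newcommand{\wY}{\widehat Y}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of the efficiency of consistent\\ model selection for time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
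\maketitle

\begin{abstract}
This paper concerns penalized quasi-likelihood selection in a finite family of
affine causal time series models containing the true one. Bardet, Kare and Kengne
showed that criteria such as BIC are consistent and reach the smallest expected
loss up to $o(1/n)$, whereas AIC has neither property. We give a short proof. It
combines one concentration lemma with Taylor's formula in one real variable, and
its efficiency part needs no central limit theorem. The proof dispenses with their
moment assumption on the inverse Hessian, allows longer memory, and gives the
oracle inequality with the minimum inside the expectation.
\end{abstract}

\noindent\textit{MSC subject classifications:} 62M10, 62F12.

\tableofcontents

\section{Introduction}

A rule that chooses a model by minimizing a penalized contrast is usually judged
in one of two ways. It is \emph{consistent} if it finds the true model with
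probability tending to one. It is \emph{efficient} if the resulting estimator
predicts asymptotically as well as the best candidate, the \emph{oracle}. We
consider both properties for the following processes.

\medskip\noindent
\textbf{Class} $\mathcal{AC}(M,f)$: \textit{the solutions $X=(X_t)_{t\in\Z}$ of
\begin{equation}\label{AC}
X_t=M(X_{t-1},X_{t-2},\dots)\,\xi_t+f(X_{t-1},X_{t-2},\dots),\qquad t\in\Z,
\end{equation}
where the $\xi_t$ are i.i.d.\ real random variables with mean $0$ and variance $1$.}

\medskip\noindent
Autoregressions have a constant $M$ and a linear $f$, while ARCH-type processes
have $f=0$.

For a finite family of such models containing the true one, the main theorem of
Bardet, Kare and Kengne \cite[Theorem 4.3]{BKK} says that a penalty which tends to
$0$, but whose increments are large compared with $1/n$, is consistent and
efficient up to $o(1/n)$. Three companion theorems bound the probability of
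choosing a misspecified model and treat penalties of order $1/n$. Results of this
kind go back to Shibata \cite{Shibata} for autoregressions and to Nishii
\cite{Nishii} for Gaussian linear regression. Consistency in the class \eqref{AC}
is studied in \cite{BKK20}, and Kengne \cite[Theorem 2.2]{Kengne} determines which
deterministic penalties proportional to the dimension are consistent.

The statements on the expected loss are harder, because an event of probability
$1/n$ can no longer be neglected. The only proof we know for the class \eqref{AC}
is that of \cite{BKK}; all our comparisons and theorem numbers refer to its arXiv
version. It first uses $\tau$-dependence to obtain a central limit theorem for the
estimator in every model, misspecified or not. It then bounds moments of the
estimator under an assumption on the inverse Hessian, identifies the limits of the
normalized expected losses as traces, compares these traces, and controls an ideal
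penalty. We replace this chain by two steps.
\begin{enumerate}
\item The empirical contrast and its Hessian are uniformly close to their
population versions outside an event of probability $o(1/n)$. The ergodic theorem
makes the mean of the uniform deviation small, and Burkholder's inequality
concentrates the deviation around that mean. The loss is bounded, so the
exceptional event can be discarded.
\item In a model containing the true one, the loss of the estimator nearly equals
the decrease of the empirical contrast from the true parameter to the estimator.
This decrease can only grow with the model. Hence the true model is nearly the
oracle on each remaining sample, and no expected loss has to be computed.
\end{enumerate}

The ingredients have a history. Concentrating the norm of a sum through a
martingale decomposition is due to Yurinskii \cite{Yur} and, for moments, to de
Acosta \cite{dA}. Resampling one innovation is Wu's coupling \cite{Wu}. The work
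closest to our Lemma \ref{conc} is that of Doukhan and Fan \cite{DF}, on
separately Lipschitz functionals of contractive processes with infinite memory.
Chan and Ing \cite{CI} use compactness to discard a rare event when bounding
moments of least squares estimators, and Debaly and Zotsa-Ngoufack \cite{DZ}
localize a quasi-likelihood estimator by concentrating its score and Hessian. The
near equality in the second step underlies AIC and the slope heuristics \cite{AM}.
Lemma \ref{score} is standard quasi-likelihood theory, as in Bardet and
Wintenberger \cite{BW}, and is proved again here. Our contribution is to show that
these ideas, with a truncation, suffice for all four theorems. The Bayesian
derivation of the criterion KC$'$ in \cite{BKK} is a separate result, which we do
not treat.

Section \ref{sec:frame} fixes the framework. Section \ref{sec:qmle} lists the
assumptions and states the two steps, and Section \ref{sec:eff} states the
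selection theorems. Section \ref{sec:ex} gives two examples about the assumptions.
The proofs are in Section \ref{sec:proofs}.

\section{Model selection framework}\label{sec:frame}

\subsection{The family of models}
Let $\Theta\subset\R^d$ be compact and let $\R^\infty$ be the set of finitely
supported real sequences. Functions $f_\theta:\R^\infty\to\R$ and
$M_\theta:\R^\infty\to[0,\infty)$ are given for $\theta\in\Theta$. Their value at
an infinite sequence is the limit of their values at its truncations. We observe
$X_1,\dots,X_n$, where $X\in\mathcal{AC}(M_{\theta^*},f_{\theta^*})$.

Each model $m$ in a finite family $\M$ is described by a linear subspace
$V_m\subset\R^d$ of dimension $|m|$, and has the nonempty parameter set
$\Theta_m=\Theta\cap V_m$. We write $m\subset m'$ for $V_m\subset V_{m'}$. The true
model $m^*\in\M$ satisfies $\theta^*\in\Theta_{m^*}$. Put
$\M^*=\{m\in\M:m^*\subset m\}$. The models in $\M^*\setminus\{m^*\}$ are
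\emph{overfitted}, and those outside $\M^*$ are \emph{misspecified}.

\subsection{Quasi-maximum likelihood estimation}
For a sequence $y=(y_0,y_1,\dots)$, the Gaussian contrast is
\[
\gamma_\theta(y)=\frac{(y_0-f_\theta(y_1,y_2,\dots))^2}{M_\theta(y_1,y_2,\dots)^2}
+\log M_\theta(y_1,y_2,\dots)^2 .
\]
With $Y_t=(X_t,X_{t-1},\dots)$ and $\wY_t=(X_t,\dots,X_1,0,0,\dots)$, define the
risk, the loss and the empirical contrast by
\[
R(\theta)=\E\gamma_\theta(Y_0),\qquad \ell(\theta)=R(\theta)-R(\theta^*),\qquad
\wg(\theta)=\frac1n\sum_{t=1}^n\gamma_\theta(\wY_t).
\]
The quasi-maximum likelihood estimator (QMLE) $\wt_m$ is any measurable minimizer
of $\wg$ on $\Theta_m$.

\subsection{Penalized criteria}
A penalty is a family of nonnegative random variables $\pen(m)$, $m\in\M$, which
may depend on $n$ and on the data. The selected model is any measurable choice of
\[
\wm\in\argmin_{m\in\M}\big\{\wg(\wt_m)+\pen(m)\big\}.
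\]
AIC takes $\pen(m)=2|m|/n$ and BIC takes $\pen(m)=|m|\log(n)/n$.

\section{Asymptotic behavior of the QMLE}\label{sec:qmle}

\subsection{Notation and assumptions}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the
$L^p$ norm, $\|\cdot\|_S$ for the supremum over $\theta\in S$, and
$\partial,\partial^2$ for the gradient and Hessian in $\theta$. A family
$\Psi_\theta$ satisfies \textbf{A}$(\Psi,S)$ if $\|\Psi_\theta(0)\|_S<\infty$ and
\[
\|\Psi_\theta(x)-\Psi_\theta(x')\|_S\le\sum_{k\ge1}\alpha_k(\Psi,S)\,|x_k-x'_k|
\qquad(x,x'\in\R^\infty)
\]
for some summable nonnegative coefficients $\alpha_k(\Psi,S)$. We keep the labels
of \cite{BKK}. Each assumption below follows from the one with the same label
there.

\begin{description}
\item[A0.] $\|\xi_0\|_r<\infty$ for some $r>8$. The maps
$\theta\mapsto f_\theta(x)$ and $\theta\mapsto M_\theta(x)$ are $\mathcal C^2$ for
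every $x\in\R^\infty$. Conditions \textbf{A}$(f,\{\theta^*\})$ and
\textbf{A}$(M,\{\theta^*\})$ hold, and the numbers
$\kappa_j=\alpha_j(f,\{\theta^*\})+\|\xi_0\|_r\,\alpha_j(M,\{\theta^*\})$ have sum
$\kappa<1$.
\item[A1.] If $(f_\theta,M_\theta)$ and $(f_{\theta^*},M_{\theta^*})$ agree a.s.\
at $(X_{-1},X_{-2},\dots)$, then $\theta=\theta^*$.
\item[A2.] If $u^\top\partial f_{\theta^*}$ and $u^\top\partial M_{\theta^*}$ both
vanish a.s.\ at $(X_{-1},X_{-2},\dots)$, then $u=0$.
\item[A3.] $M_\theta(x)^2\ge\underline h>0$ for all $\theta$ and $x$.
\item[A5.] \textbf{A}$(\Psi,\Theta)$ holds for
$\Psi=f,M,\partial f,\partial M,\partial^2f,\partial^2M$. For the first four,
$\alpha_k(\Psi,\Theta)=O(k^{-\delta})$ with $\delta>3/2$.
\end{description}
In \cite{BKK}, \textbf{A5} requires $\delta>7/2$, and an assumption \textbf{A4}
bounds the eighth moment of the inverse empirical Hessian. We do not use
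\textbf{A4}.

Under \textbf{A0}, equation \eqref{AC} has a stationary solution
$X_t=H(\xi_t,\xi_{t-1},\dots)$, with $H$ measurable and $\|X_0\|_r<\infty$
\cite{DW}. As in \cite{BKK}, this ergodic solution is the observed process.

Besides the normalization $\E\xi_0^2=1$, three conventions are used in \cite{BKK}
without appearing in its list of assumptions. We make them explicit. The third is
needed only for Theorem \ref{T4}.
\begin{description}
\item[C1.] No misspecified model contains $\theta^*$.
\item[C2.] There is $\rho_0>0$ such that, whenever $m\in\M^*$, $\theta\in\Theta_m$
and $\|\theta-\theta^*\|\le\rho_0$, we have
$\theta^*+s(\theta-\theta^*)\in\Theta_m$ for all $s\in[0,2]$.
\item[C3.] The matrix $G=\frac14\operatorname{Cov}(\partial\gamma_{\theta^*}(Y_0))$
is positive definite. There are an overfitted model $m_1$ and a vector
$v\notin V_{m^*}$ such that $\theta^*+sv\in\Theta_{m_1}$ for all small $s\ge0$.
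\end{description}

\begin{remark}
\textbf{C1} appears in the proofs of \cite{BKK} as the inequality
$\min_{\Theta_m}R>R(\theta^*)$ for misspecified $m$. Those proofs also treat the
minimizers as interior points, since they set the gradient at $\wt_m$ to zero. If
$\theta^*$ is interior to $\Theta_m$ in $V_m$ for every $m\in\M^*$, then
\textbf{C2} holds, and the second part of \textbf{C3} only says that an overfitted
model exists. Condition \textbf{C2} also allows boundary points where $\Theta$ is
locally a cone, in the spirit of \cite{Chernoff}, such as any point of a polytope.
Finally, $G$ is taken to be positive definite in \cite[(3.3)]{BKK}. Section
\ref{sec:ex} shows that \textbf{C2} and \textbf{C3} cannot simply be omitted.
\end{remark}

Unless otherwise stated, \textbf{A0}--\textbf{A3}, \textbf{A5}, \textbf{C1} and
\textbf{C2} are assumed from now on.

\subsection{Two results on the empirical contrast}
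Put $J(\theta)=\frac12\E\,\partial^2\gamma_\theta(Y_0)$ and
\[
\Delta_n=\|\wg(\theta)-R(\theta)\|_\Theta
+\big\|\tfrac12\partial^2\wg(\theta)-J(\theta)\big\|_\Theta .
\]

\begin{proposition}\label{P1}
Under \textbf{A0}, \textbf{A3} and \textbf{A5} alone, $n\,\P(\Delta_n>\eps)\to0$
for every $\eps>0$.
\end{proposition}

The second result compares the normalized loss with the normalized decrease of the
contrast:
\[
\Lambda_m=n\,\ell(\wt_m),\qquad D_m=n\big(\wg(\theta^*)-\wg(\wt_m)\big).
\]
The definitions give at once
\begin{equation}\label{mono}
D_m\ge D_{m^*}\ge0\quad(m\in\M^*),\qquad\text{and}\qquad
\wm\ \text{maximizes}\ D_m-n\pen(m).
\end{equation}

\begin{proposition}\label{P2}
There is a uniformly integrable sequence $W_n\ge0$ with the following property.
For every $\eps\in(0,1/2]$ there are events $A_n$, with $n\,\P(A_n^c)\to0$, on which
\begin{align}
\max(\Lambda_m,D_m)\le W_n\quad\text{and}\quad|\Lambda_m-D_m|&\le\eps W_n
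&&\text{for } m\in\M^*,\label{key}\\
\Lambda_m&>\Lambda_{m^*}&&\text{for } m\notin\M^*.\label{key2}
\end{align}
\end{proposition}

\section{Efficient model selection}\label{sec:eff}

Each theorem of this section contains the theorem of \cite{BKK} with the same
number. The first rules out misspecified models.

\begin{theo}\label{T1}
Suppose that
\begin{equation}\label{small}
n\,\P(\pen(m^*)\ge\eps)\to0\qquad\text{for every }\eps>0.
\end{equation}
Then $n\,\P(\wm\notin\M^*)\to0$.
\end{theo}

\begin{theo}\label{T2}
Suppose that $\pen(m^*)\to0$ in probability, as is the case when $n\pen(m^*)$ is
bounded in probability. For every $\eps>0$ there is $K_\eps>0$ such that, for all
large $n$,
\[
\P\Big(\ell(\wt_\wm)\le\min_{m\in\M}\ell(\wt_m)+\frac{K_\eps}n\Big)\ge1-\eps .
\]
\end{theo}

For the main theorem, put $e_n(m)=\pen(m)-\pen(m^*)$.

\begin{theo}\label{T3}
Suppose that \eqref{small} holds and that $n\,e_n(m)\to\infty$ in probability for
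every overfitted $m$. Then
\begin{equation}\label{main}
\P(\wm=m^*)\to1\qquad\text{and}\qquad
n\,\E\Big[\ell(\wt_\wm)-\min_{m\in\M}\ell(\wt_m)\Big]\to0 .
\end{equation}
In particular, for all $\eps,\eta>0$ and all large $n$,
\begin{equation}\label{oracle}
\P\Big(\ell(\wt_\wm)\le\ell(\wt_{m^*})+\frac\eta n\Big)\ge1-\eps
\qquad\text{and}\qquad
\E\,\ell(\wt_\wm)\le\min_{m\in\M}\E\,\ell(\wt_m)+\frac\eta n .
\end{equation}
\end{theo}

The hypothesis on $e_n(m)$ in \cite{BKK} is that $n\,\E e_n(m)\to\infty$ and
$n\,\E|e_n(m)-\E e_n(m)|\to0$. It implies ours by Markov's inequality. The theorem
applies to BIC and to the Hannan--Quinn criterion. The last theorem shows that AIC
behaves differently.

\begin{theo}\label{T4}
Suppose that \textbf{C3} holds and that $\pen(m)=g(m)/n$ for a fixed function
$g:\M\to[0,\infty)$. Then $\liminf_n\P(\wm\text{ is overfitted})>0$, and there is
$K>0$ such that, for all large $n$,
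\[
\E\,\ell(\wt_\wm)\ge\min_{m\in\M}\E\,\ell(\wt_m)+\frac Kn .
\]
\end{theo}

\section{Examples concerning the conventions}\label{sec:ex}

These examples are not used in the proofs. In both, $\theta^*=0$, $X=\xi$ and
$\M=\{m^*,m\}$ with $V_m=\R^d$. Both satisfy \textbf{C1} and the assumptions
\textbf{A0}--\textbf{A5} of \cite{BKK}. For \textbf{A4}, note that the normalized
Hessian is deterministic and bounded away from zero in the first, and that its
determinant is a multiple of a Gaussian sample variance in the second.

\medskip\noindent
1/ \emph{Theorem \ref{T4} can fail if $G$ is singular.} Let $\xi_0=\pm1$ with equal
probabilities, $f_\theta=0$, $M_\theta=1+\theta$, $\Theta=[-1/4,1/4]$ and
$V_{m^*}=\{0\}$. Then $\wg=R$, both estimators equal $0$, and AIC always selects
$m^*$.

\medskip\noindent
2/ \emph{Theorem \ref{T3} can fail without \textbf{C2}.} Let $\xi_0$ be standard
normal, $M_\theta=1$, $f_\theta(x)=\theta_1+\theta_2x_1$, $V_{m^*}=\R\times\{0\}$ and
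\[
\Theta=\{(\pm10^{-k},0):k\ge1\}\cup\{(s,s^2):|s|\le1/2\}.
\]
Then $\ell(\theta)=\|\theta\|^2$ and
$n(\wg(u/\sqrt n)-\wg(0))=u^\top J_nu-2u^\top Z_n$. Here
$Z_n=n^{-1/2}(\sum_{t=1}^nX_t,\sum_{t=2}^nX_tX_{t-1})$ is bounded in $L^4$, and
$n\,\P(\|J_n-I\|>\eps)\to0$ by Proposition \ref{P1}.

The vector $u=\sqrt n\,\wt_m$ satisfies $\|u\|\le4\|Z_n\|$ when
$\|J_n-I\|\le1/2$, and $\|u\|^2\le n$ always. So $\Lambda_m$ is uniformly
integrable and $D_m$ is tight, which makes BIC consistent. Moreover
$0\le u_2\le u_1^2/\sqrt n$, and comparison with the point
$(Z_{n,1},Z_{n,1}^2/\sqrt n)$ gives $u_1-Z_{n,1}\to0$ in probability. Hence
$\E\Lambda_m\to1$.

On the other hand, $\sqrt n\,\wt_{m^*}$ is the point of $\sqrt n\,\Theta_{m^*}$
nearest to $(Z_{n,1},0)$. For $n=4\cdot100^k$, this gives $\Lambda_{m^*}\ge4$ on
the event $\{|Z_{n,1}|>1.1\}$, whose probability exceeds $0.271$. Thus BIC has
$\E\Lambda_\wm>1.08$ for large $k$, and the second inequality of \eqref{oracle}
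fails.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes a constant that does not depend on $n$. We use three
classical results.
\begin{itemize}
\item \emph{Burkholder's inequality} \cite{Burk}, combined with Minkowski's. For
$p\ge2$ and martingale differences $\zeta_s$, one has
$\|\sum_s\zeta_s\|_p^2\le C_p\sum_s\|\zeta_s\|_p^2$.
\item \emph{The mean ergodic theorem.} The averages of a stationary ergodic
integrable sequence in a separable Banach space converge in $L^1$ to its mean.
(Approximation by simple functions reduces this to the real case.)
\item \emph{The martingale central limit theorem} \cite{Bill}, needed only for
Theorem \ref{T4}. For stationary ergodic square integrable martingale differences
$\zeta_t$ in $\R^d$, the sum $n^{-1/2}\sum_{t=1}^n\zeta_t$ converges in law to
$\mathcal N(0,\operatorname{Cov}\zeta_0)$.
\end{itemize}

\subsection{Proofs of Section \ref{sec:qmle}}

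Let $w_0=1$ and, for $k\ge1$, let $w_k$ be the sum of the six coefficients
$\alpha_k(\Psi,\Theta)$ in \textbf{A5}. Put $N(y)=\sum_{k\ge0}w_k|y_k|$, and equip
$\Y=\{y:N(y)<\infty\}$ with the seminorm $N$. By Minkowski's inequality,
\begin{equation}\label{mom}
\|N(\wY_t)\|_r\le\|N(Y_t)\|_r\le C,\qquad
\|N(Y_t-\wY_t)\|_r\le C\sum_{k\ge t}w_k\xrightarrow[t\to\infty]{}0 .
\end{equation}

\begin{lemma}\label{conc}
Let $\phi:\Y\to\mathcal C(\Theta)$ be Lipschitz on bounded sets, with
$\|\phi(y)\|_\Theta\le C(1+N(y))^4$. Then, for every $\eps>0$,
\[
n\,\P(\Delta_n(\phi)>\eps)\to0,\qquad\text{where}\quad
\Delta_n(\phi)=\Big\|\frac1n\sum_{t=1}^n\phi(\wY_t)-\E\phi(Y_0)\Big\|_\Theta .
\]
\end{lemma}

\begin{proof}
Fix $q\in(4,r/2)$ and put $p=r/q>2$.

\emph{Coupling.} A superscript $(s)$ will mean that $\xi_s$ has been replaced by an
independent copy. Let $\beta_k=\|X_k-X_k^{(0)}\|_r$, which is finite and vanishes
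for $k<0$. For $k\ge1$, subtract the two versions of \eqref{AC}. Since $\xi_k$ is
independent of both pasts, $\beta_k\le\sum_{j=1}^k\kappa_j\beta_{k-j}$. Every
partial sum $S$ of $\sum_k\beta_k$ therefore satisfies $S\le\beta_0+\kappa S$, so
$\beta=\sum_k\beta_k<\infty$.

\emph{Concentration.} We first prove the conclusion for any
$\phi:\Y\to\mathcal C(\Theta)$ which satisfies, in place of the hypotheses of the
lemma,
\begin{equation}\label{lip}
\|\phi(y)-\phi(y')\|_\Theta\le C\big(1+N(y)+N(y')\big)^{q-1}N(y-y').
\end{equation}
By H\"older's inequality and \eqref{mom}, the variables $\|\phi(Y_t)\|_\Theta$ and
$\|\phi(\wY_t)\|_\Theta$ are in $L^p$, and
$\E\|\phi(Y_t)-\phi(\wY_t)\|_\Theta\to0$. The mean ergodic theorem then gives
$\E\Delta_n(\phi)\to0$.

Put $T=n\Delta_n(\phi)$ and $\sigma_s=\sum_{i=1}^n\beta_{i-s}$. The triangle
inequality, \eqref{lip} and H\"older's inequality give
\[
\|T-T^{(s)}\|_p\le C\sum_{t=1}^n\big\|N(\wY_t-\wY_t^{(s)})\big\|_r
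\le C\sum_{t=1}^n\sum_{i=1}^tw_{t-i}\,\beta_{i-s}\le C\sigma_s ,
\]
with $C$ independent of $s$. Let $\F_s=\sigma(\xi_i,\,i\le s)$. Since $T$ is
$\F_n$-measurable and $\bigcap_s\F_s$ is trivial, $T-\E T$ is the sum in $L^p$,
over $s\le n$, of the martingale differences
\[
\E[T\mid\F_s]-\E[T\mid\F_{s-1}]=\E[T-T^{(s)}\mid\F_s].
\]
Now $\sigma_s\le\beta$ and $\sum_{s\le n}\sigma_s=n\beta$, so Burkholder's
inequality yields $\|T-\E T\|_p^2\le C\sum_s\sigma_s^2\le Cn$. For $n$ so large that
$\E\Delta_n(\phi)\le\eps/2$, Markov's inequality gives
\[
\P(\Delta_n(\phi)>\eps)\le\P(T-\E T>n\eps/2)=O(n^{-p/2})=o(1/n).
\]

\emph{Truncation.} Let $\phi$ be as in the lemma. For $K\ge1$, put
$\phi_K=\phi\cdot\min\{1,(K+1-N)_+\}$. This map is globally Lipschitz, so it
satisfies \eqref{lip}. So does $N^q$, viewed as constant in $\theta$. As
$\phi-\phi_K$ vanishes where $N\le K$, we have
$\|\phi-\phi_K\|_\Theta\le CK^{4-q}N^q$ with $C$ independent of $K$. Thus
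\[
\Delta_n(\phi)\le\Delta_n(\phi_K)+CK^{4-q}\big(\Delta_n(N^q)+2\,\E N(Y_0)^q\big).
\]
For a large fixed $K$, the event $\{\Delta_n(\phi)>\eps\}$ is therefore contained
in $\{\Delta_n(\phi_K)>\eps/2\}\cup\{\Delta_n(N^q)>1\}$, which has probability
$o(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Evaluate $f_\theta$, $M_\theta$ and their derivatives at $(y_1,y_2,\dots)$, and put
$z=(y_0-f)/M$, $a=\partial f/M$ and $b=\partial M/M$. Then $\gamma=z^2+2\log M$, and
\begin{align}
\tfrac12\partial\gamma&=-za+(1-z^2)\,b,\label{d1}\\
\tfrac12\partial^2\gamma&=aa^\top+2z(ab^\top+ba^\top)+(3z^2-1)\,bb^\top
-z\,\frac{\partial^2f}M+(1-z^2)\,\frac{\partial^2M}M.\label{d2}
\end{align}
By \textbf{A5}, the limits defining these functions on $\Y$ are uniform in
$\theta$, so the regularity in $\theta$ is preserved. Also by \textbf{A5}, the
vector $(y_0,f,M,\partial f,\partial M,\partial^2f,\partial^2M)$ is Lipschitz in
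$y$ and has norm at most $C(1+N(y))$, uniformly in $\theta$. Each entry of
$\gamma$, $\partial\gamma$ and $\partial^2\gamma$ is a smooth function of this
vector on the half-space $\{M\ge\underline h^{1/2}\}$, with growth of degree at
most four. Each entry therefore satisfies the hypotheses of Lemma \ref{conc}, and
the proposition follows.
\end{proof}

By the same growth bound and dominated convergence, $R$ and $J(\cdot)$ are
continuous, and $R$ can be differentiated twice under the expectation along any
segment in $\Theta$. Write $J=J(\theta^*)$.

\begin{lemma}\label{score}
\begin{enumerate}
\item We have $\ell(\theta)>0$ for $\theta\ne\theta^*$ and
$\E\,\partial\gamma_{\theta^*}(Y_0)=0$, and $J$ is positive definite.
\item The vectors $Z_n=-\frac{\sqrt n}2J^{-1}\partial\wg(\theta^*)$ are bounded in
$L^{r/4}$ and converge in law to $\mathcal N(0,J^{-1}GJ^{-1})$.
\end{enumerate}
\end{lemma}

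\begin{proof}
1. Evaluate all functions at $(X_{-1},X_{-2},\dots)$ and put
$Q=M_{\theta^*}^2/M_\theta^2$. Integrating out $\xi_0$ gives
\[
\ell(\theta)=\E\big[(f_\theta-f_{\theta^*})^2/M_\theta^2+Q-1-\log Q\big],
\]
which is positive for $\theta\ne\theta^*$ by \textbf{A1}. At $\theta=\theta^*$ and
$y=Y_t$ we have $z=\xi_t$, and the other factors in \eqref{d1} and \eqref{d2} are
$\F_{t-1}$-measurable. Hence the $\partial\gamma_{\theta^*}(Y_t)$ are stationary
ergodic martingale differences in $L^{r/4}$, and $J=\E[aa^\top+2bb^\top]$. This
matrix is positive definite by \textbf{A2}.

2. With $Y_t$ in place of $\wY_t$, the two claims follow from Burkholder's
inequality and the martingale central limit theorem. Expression \eqref{d1} involves
only $(y_0,f,M,\partial f,\partial M)$, and its derivatives in these variables
have growth of degree at most three on $\{M\ge\underline h^{1/2}\}$. So
\textbf{A5} gives
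\[
\|\partial\gamma_{\theta^*}(Y_t)-\partial\gamma_{\theta^*}(\wY_t)\|
\le C(1+N(Y_t))^3\sum_{k\ge t}k^{-\delta}|X_{t-k}|.
\]
The right side has $L^{r/4}$ norm $O(t^{1-\delta})$. The replacement thus changes
$Z_n$ by at most $Cn^{-1/2}\sum_{t=1}^nt^{1-\delta}$ in $L^{r/4}$, which tends to
$0$ because $\delta>3/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
For vectors of $\R^d$, write $\langle u,u'\rangle=u^\top Ju'$ and
$|u|^2=\langle u,u\rangle$. Put $W_n=32|Z_n|^2$. This sequence is bounded in
$L^{r/8}$ and $r>8$, so it is uniformly integrable.

Let $\lambda>0$ be the least eigenvalue of $J$. By \textbf{C1} and continuity, we
can choose $\rho\in(0,\rho_0]$ so that
$U=\{\theta\in\Theta:\|\theta-\theta^*\|<\rho\}$ meets no misspecified $\Theta_m$
and $\|J(\theta)-J\|\le\eps\lambda/2$ on $U$. By compactness, $\ell\ge c$ on
$\Theta\setminus U$ for some $c>0$. Define
\[
A_n=\big\{\Delta_n\le\min(c/3,\ \eps\lambda/2)\big\}.
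\]
Proposition \ref{P1} gives $n\,\P(A_n^c)\to0$. The rest of the argument is
deterministic and takes place on $A_n$.

For $m\in\M^*$, the inequality $\wg(\wt_m)\le\wg(\theta^*)$ implies
$\ell(\wt_m)\le2\Delta_n<c$. Hence $\wt_m\in U$. For misspecified $m$ we have
$\ell(\wt_m)\ge c$, and \eqref{key2} follows.

Let $m\in\M^*$ and $\theta=\theta^*+u/\sqrt n\in U\cap\Theta_m$. By \textbf{C2},
the function
\[
h(s)=n\,\wg(\theta^*+su/\sqrt n)
\]
is defined on $[0,2]$, and $h'(0)=-2\langle Z_n,u\rangle$. On $U$, both
$\frac12\partial^2\wg$ and $J(\cdot)$ are within $\eps\lambda$ of $J$. In
particular $h''/2$ is within $\eps|u|^2$ of $|u|^2$ on $[0,1]$. Taylor's formula at
$s=0$, applied to $h$ and to its analogue for $R$, gives
\begin{align}
\Big|\,n\big(\wg(\theta^*)-\wg(\theta)\big)-\big(2\langle Z_n,u\rangle-|u|^2\big)\Big|
&\le\eps|u|^2,\label{tay1}\\
\big|\,n\,\ell(\theta)-|u|^2\big|&\le\eps|u|^2.\label{tay2}
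\end{align}
Now take $u=u_m:=\sqrt n(\wt_m-\theta^*)$. Since $D_m\ge0$, \eqref{tay1} yields
$(1-\eps)|u_m|^2\le2|Z_n|\,|u_m|$, so that
\begin{equation}\label{um}
|u_m|\le4|Z_n|.
\end{equation}
For this $u$, the point $s=1$ minimizes $h$ on $[0,2]$, so $h'(1)=0$. Taylor's
formula at $s=1$ gives $D_m=h(0)-h(1)=h''(s)/2$ for some $s\in[0,1]$. Together with
\eqref{tay2}, this shows that $D_m$ and $\Lambda_m$ both lie between
$(1-\eps)|u_m|^2$ and $(1+\eps)|u_m|^2$. By \eqref{um} we have $|u_m|^2\le W_n/2$,
and \eqref{key} follows.
\end{proof}

\subsection{Proofs of Section \ref{sec:eff}}

Since $\ell$ is continuous on the compact set $\Theta$, we always have
$0\le\Lambda_m\le Cn$.

\begin{proof}[Proof of Theorem \ref{T1}]
By \textbf{C1} and compactness, there is $c_0>0$ such that $\ell\ge c_0$ on every
misspecified $\Theta_m$. Penalties are nonnegative, so
$\wg(\wt_\wm)\le\wg(\theta^*)+\pen(m^*)$, and hence
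$\ell(\wt_\wm)\le2\Delta_n+\pen(m^*)$. Therefore
\begin{equation}\label{miss}
\P(\wm\notin\M^*)\le\P(\Delta_n>c_0/4)+\P(\pen(m^*)\ge c_0/2).
\end{equation}
Both terms are $o(1/n)$, by Proposition \ref{P1} and \eqref{small}.
\end{proof}

In the remaining proofs, $A_n$ is the event of Proposition \ref{P2} for some
$\eps\in(0,1/2]$, and $B_n=A_n\cap\{\wm\in\M^*\}$. Under \eqref{small}, we have just
shown that $n\,\P(B_n^c)\to0$.

\begin{proof}[Proof of Theorem \ref{T2}]
Inequality \eqref{miss} holds for every penalty, so $\P(B_n)\to1$. On $B_n$ we have
$\Lambda_\wm-\min_m\Lambda_m\le\Lambda_\wm\le W_n$, and the sequence $(W_n)$ is
tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
If $B_n$ occurs and an overfitted model $m$ is selected, then \eqref{mono} and
\eqref{key} give $n\,e_n(m)\le D_m-D_{m^*}\le W_n$. The probability of this tends
to $0$, because $(W_n)$ is tight. As $\M$ is finite, $\P(\wm=m^*)\to1$.

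On $B_n$, every $m\in\M^*$ satisfies
\[
\Lambda_m\ge D_m-\eps W_n\ge D_{m^*}-\eps W_n\ge\Lambda_{m^*}-2\eps W_n .
\]
By \eqref{key2}, the last lower bound also holds for misspecified $m$. Thus, on the
whole probability space,
\[
0\le\Lambda_\wm-\min_{m\in\M}\Lambda_m
\le2\eps W_n+W_n\one_{\{\wm\ne m^*\}}+Cn\,\one_{B_n^c}.
\]
The expectation of the second term tends to $0$ by uniform integrability. So does
that of the third, since $n\,\P(B_n^c)\to0$. As $\sup_n\E W_n<\infty$ and $\eps$ is
arbitrary, \eqref{main} is proved. The first inequality of \eqref{oracle} follows
from consistency, and the second from $\E\min_m\Lambda_m\le\min_m\E\Lambda_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The penalty satisfies \eqref{small}. Take $m_1$ and $v$ from \textbf{C3}, and put
$L=(g(m_1)+3)^{1/2}$. After multiplying $v$ by a large positive number, we may
assume that $|v-u|\ge L+1$ for all $u\in V_{m^*}$. Let $\Omega_n=\{|Z_n-v|<1\}$.
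The limit law of $Z_n$ is a nondegenerate Gaussian, so $\P(\Omega_n)\to p_0>0$, and
$p_0$ does not depend on $\eps$.

Let $\eps$ be so small that $17\eps(|v|+1)^2\le1$, and let $n$ be so large that
$\theta^*+v/\sqrt n\in U\cap\Theta_{m_1}$. Note that
$2\langle Z_n,u\rangle-|u|^2=|Z_n|^2-|Z_n-u|^2$. On $B_n\cap\Omega_n$, apply
\eqref{tay1} with $u=v$ and with $u=u_{m^*}$, and use \eqref{um}. This gives
\[
D_{m_1}\ge|Z_n|^2-1-\eps|v|^2,\qquad
D_{m^*}\le|Z_n|^2-L^2+16\eps(|v|+1)^2 .
\]
Hence $D_{m_1}-D_{m^*}\ge L^2-2=g(m_1)+1$. By \eqref{mono} and $g\ge0$,
\[
D_\wm\ge D_{m_1}-g(m_1)\ge D_{m^*}+1\qquad\text{on }B_n\cap\Omega_n .
\]
In particular $\wm$ is overfitted on this event, whose probability tends to $p_0$.

On the rest of $B_n$ we still have $D_\wm\ge D_{m^*}$. By \eqref{key}, it follows
that
\[
\Lambda_\wm-\Lambda_{m^*}\ge\one_{B_n\cap\Omega_n}-2\eps W_n-Cn\,\one_{B_n^c}.
\]
Take expectations, let $n\to\infty$, and then let $\eps\to0$. We obtain
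$\liminf_n(\E\Lambda_\wm-\E\Lambda_{m^*})\ge p_0$. Since
$\E\Lambda_{m^*}\ge\min_m\E\Lambda_m$, the theorem holds with $K=p_0/2$.
\end{proof}

\end{document}
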